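# Dimension-Optimal Policy Optimization for Stochastic Shortest Path with Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Luo and Rosenberg (2022) developed policy optimization for tabular stochastic shortest path (SSP), with function approximation as the long-term aim. We give a polynomial-time policy optimization algorithm for SSP with $d$-dimensional features, adversarial costs, unknown transitions and bandit feedback. Its expected regret over $K$ episodes is $\tilde O(\sqrt{T_{\max}^5T_\star\,dK\ln A})$, with no lower-order term. Here $A$ is the number of actions, and $T_\star,T_{\max}$ are hitting times of the optimal policy. The factor $\sqrt{dK\ln A}$ is optimal, and to our knowledge it is new even for finite-horizon adversarial linear MDPs.

We need only the *differences between actions* to be linear. State costs and uncontrolled dynamics are arbitrary, so the value functions need not belong to any learnable class. The same factor is attained when only the total cost of each episode is observed.

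## 1 Introduction

In a stochastic shortest path (SSP) problem, an agent pays a cost at every step until it reaches a goal. Routing and navigation are typical examples. Their state spaces are large, their costs change from day to day, and the agent sees only the costs along its own route.

Chen, Luo and Rosenberg (2022) gave the first regret bounds for policy optimization (PO) in SSP. With $S$ states, adversarial costs and bandit feedback, their bound is $\tilde O(\sqrt{T_{\max}^5S^2AK}+S^{5.5}A^{3.5}T_{\max}^5)$. They chose PO in part because it combines well with function approximation, which they left open. That extension is hard even with a fixed horizon. Efficient $\sqrt K$ regret for adversarial linear MDPs was obtained only recently, and we know of no bound with the optimal dependence on the dimension.

We obtain the optimal dependence, in a model that is much larger than linear SSP.

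- In Section 3, we add *countdowns* to the stacked discounted approximation of Chen, Luo and Rosenberg. This splits the problem among $O(\ln^2K)$ near-stationary learners. Although the MDP has cycles, each learner faces losses that do not depend on its own regression data within a block of episodes.
- In Section 4, we prove the regret bound $\tilde O(\sqrt{T_{\max}^5T_\star\,dK\ln A})$ for bandit feedback, and the lower bound $\Omega(T_{\max}\sqrt{dK\ln A})$. We need no simulator, no coverage condition, and no bound on the norms of features or parameters.
- In Section 5, we allow *end-to-end feedback*, where only the total cost of an episode is revealed. This costs one more factor of $\tilde O(T_{\max})$.

Our bounds hold in expectation against an oblivious adversary, and their dependence on the hitting times does not match the lower bound. As in the main results of Chen, Luo and Rosenberg, the hitting times and a fast policy are given. Appendix D removes the fast policy for linear SSP.

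**Other Techniques.** Least squares on identically distributed features is exactly unbiased for the *average* of arbitrary regression parameters, even conditionally on the empirical covariance. We combine this with an analysis of exponential weights that uses only the mean and variance of each cumulative estimate. The exploration bonus can then be proportional to a variance instead of a standard deviation, and no covering argument is needed.

**Related Work.** Tabular adversarial SSP was studied by Rosenberg and Mansour (2021), Chen, Luo and Wei (2021), and Chen and Luo (2021). Vial et al. (2022), Min et al. (2022), and Chen, Jain and Luo (2022) treat linear models of SSP with fixed costs.

For finite-horizon adversarial linear MDPs with bandit feedback, Luo et al. (2021) introduced dilated bonuses, and Sherman et al. (2023) obtained regret of order $K^{6/7}$. Liu et al. (2024) obtained $K^{3/4}$ efficiently and $\sqrt K$ inefficiently. The closest work is Kulkarni et al. (2026), who reach $\sqrt K$ by deliberately delaying feedback. They also discuss an occupancy-measure method with regret $\tilde O(d^5H^{9/2}\sqrt K)$ at horizon $H$. At horizon one with an unknown context distribution, Liu et al. (2023) obtained $\tilde O(d^2\sqrt K)$ efficiently. Tabular finite-horizon problems admit a better horizon dependence than ours, both with bandit feedback (Li and Tsuchiya, 2026; Zhang, 2026) and with end-to-end feedback (Lancewicki and Mansour, 2025).

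Several of our ingredients are borrowed:

- Rejection sampling toward an old snapshot, with randomly assigned roles for the samples, is from Schneider and Zimmert (2023).
- Cancelling a nonlinear baseline by randomizing actions is from Greenewald et al. (2017) and Krishnamurthy et al. (2018).
- Optimistic truncation follows Brafman and Tennenholtz (2002) and Cassel and Rosenberg (2024).
- Mixture updates and the performance difference argument go back to Kakade and Langford (2002).
- The leave-one-out leverage bound appears in Forster and Warmuth (2002).

## 2 Preliminaries

An instance has a countable state space $\mathcal S$, an initial state $s_{\rm init}$, a goal $g\notin\mathcal S$, a set of $A\ge2$ actions, and an unknown transition function $P$. An adversary fixes cost functions $c_1,\dots,c_K$ with values in $[0,1]$, where $K\ge2$. In episode $k$ the learner moves from $s_{\rm init}$ to $g$ and pays a total of $C_k$ according to $c_k$. We extend each trajectory forever by making $g$ absorbing and free.

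The learner sees its own states and actions. Under **bandit feedback** it also sees the costs of the visited pairs. Under **end-to-end feedback** it sees only $C_k$. The regret is
$$R_K=\sum_{k=1}^K\big(C_k-V_k^{\pi^\star}\big),$$
where $V_k^{\pi}$ is the expected cost of $\pi$ from $s_{\rm init}$ under $c_k$, and $\pi^\star$ is the best stationary proper policy in hindsight.

**Function Approximation.** The learner knows features $\phi(s,a)\in\mathbb R^d$, with $\phi(g,\cdot)=0$. Write $\psi_s(a,a')=\phi(s,a)-\phi(s,a')$. A function $f$ is *action-linear with parameter $\theta$* if
$$f(s,a)-f(s,a')=\psi_s(a,a')^\top\theta\qquad\text{for all }s,a,a'.$$

**Assumption 1.** Each $c_k$ is action-linear. So is $(s,a)\mapsto P_{s,a}V$, for every bounded $V$ with $V(g)=0$.

The assumption holds whenever
$$c_k(s,a)=c^0_k(s)+\phi(s,a)^\top\theta_k,\qquad P_{s,a}=P^0_s+\phi(s,a)^\top\omega,$$
where $\omega$ is a vector of finite signed measures and $c_k^0,P^0$ are arbitrary and unknown. Linear SSP is the case $c^0_k=0$, $P^0=0$. The extension is substantial. For example, adding a constant probability of staying in place can give a linear model infinite rank, but it preserves Assumption 1.

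**Key Parameters and Notation.** The learner knows integers $1\le T_\star\le T_{\max}$, and we abbreviate $T=T_{\max}$. The expected hitting time of $\pi^\star$ is at most $T_\star$ from $s_{\rm init}$ and at most $T$ from every state. Our proofs apply to any stationary comparator with these two properties. The learner also knows a stationary *fast policy* $\pi_f$ whose expected hitting time is at most $T$ from every state. Put
$$r=\lceil\log_2K\rceil,\qquad H=8Tr,\qquad p=\frac1{2T},\qquad\alpha=\frac p{1-p}.$$

For a positive semidefinite $\Lambda$, define the *leverage*
$$\operatorname{lev}_\Lambda(\psi)=\sup_w\,(2w^\top\psi-w^\top\Lambda w).$$
It equals $\psi^\top\Lambda^+\psi$ on the range of $\Lambda$, is infinite elsewhere, and is nonincreasing in $\Lambda$. Let $\lambda_\Lambda=\min\{1,\operatorname{lev}_\Lambda\}$. The notation $\tilde O$ hides powers of $\ln K$, and in Appendix D also powers of $\ln(dT)$.

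## 3 Stacked Discounted Approximation with Countdowns and Algorithm Template

The stacked discounted approximation moves to a new layer with probability $p$ after each step, and uses one stationary policy in each layer. All steps in a layer can therefore share one regression. However, the policy of a layer affects its own action values, so the regression target depends on the regression data. We break this loop by applying recent policy changes only at rare flagged steps, and by indexing policies with the number of flags still to come.

**Definition 2.** The *schedule* of an episode is drawn before the episode begins.

1. Set $h_1=1$. Independently for each $t$, set $h_{t+1}=h_t+1$ with probability $p$, and $h_{t+1}=h_t$ otherwise. Let $J$ be the last step with $h_t\le r$.
2. Draw independent *flags* $f_t\sim\mathrm{Bernoulli}(\alpha)$.
3. The *countdown* $\rho_t$ is the number of flagged steps $t'>t$ with $h_{t'}=h_t$. The *level* of step $t$ is $\ell_t=(h_t,\rho_t)$.

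Write $(h',\rho')\succ(h,\rho)$ if $h'>h$, or if $h'=h$ and $\rho'<\rho$. The *regular* levels are $\mathcal L=[r]\times\{0,\dots,2r-1\}$, and $L=|\mathcal L|=2r^2$.

**Lemma 3.** The schedule has the following properties.

(a) $f_t$, $h_t$ and $\rho_t$ are independent, and $\Pr(\rho_t\ge i)=2^{-i}$.

(b) Given $(\ell_{t'},f_{t'})_{t'\le t}$, the law of the rest of the schedule depends only on $\ell_t$. Every later flagged step has a level $\succ\ell_t$.

(c) $\mathbb E[J^2]\le(6Tr)^2$, and $\mathbb E[(J-t+1)^2\mid\ell_t=\ell]\le(6Tr)^2$ for $\ell\in\mathcal L$.

(d) With probability at least $1-2/K$ the schedule is *good*, meaning that $J\le H$ and $\ell_1,\dots,\ell_J\in\mathcal L$.

(e) $\pi^\star$ fails to reach $g$ within $J$ steps with probability at most $1/K$.

*Proof.* Each move from one step to the next either ends the layer (probability $p$), leads to a flagged step in the same layer (probability $(1-p)\alpha=p$), or does neither. Moves of the first two kinds are separated by geometric times of mean $T$, and their kinds are fair coins independent of those times. The countdown $\rho_t$ counts the moves of the second kind after step $t$ and before the next move of the first kind. This proves (a).

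It follows that, given $\ell_t=(h,\rho)$ with $h\le r$, the number $J-t+1$ is a sum of $\rho+1$ geometric variables of mean $T$ and $r-h$ of mean $2T$. Likewise, $J$ is a sum of $r$ geometric variables of mean $2T$. The $L_2$ norm of a geometric variable is at most $\sqrt2$ times its mean, which gives (c).

The levels and flags up to $t$ carry the same information as $(h_{t'},f_{t'})_{t'\le t}$ together with $\rho_t$. The future moves are independent of the former and determine the latter. This gives the first claim of (b). A later flagged step has a larger layer or a smaller countdown, which gives the second.

A Chernoff bound gives $\Pr(J>H)=\Pr(\mathrm{Bin}(H,p)<r)\le e^{-9r/8}\le2^{-r}$. Some layer among the first $r$ starts with countdown at least $2r$ with probability at most $r2^{-2r}\le2^{-r}$. This proves (d).

Finally, from any state, a layer ends before $\pi^\star$ reaches $g$ with probability at most $pT=1/2$. This proves (e). ∎

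**Executing a Pair of Policies.** Let $\bar\pi=(\bar\pi_\ell)$ and $\pi=(\pi_\ell)$ be families of stationary policies, both uniform at irregular levels. We call $\bar\pi$ the *anchor*. At step $t\le J$, the policy $\sigma(\bar\pi,\pi)$ uses the rule
$$\sigma_t=\bar\pi_{\ell_t}+\frac{f_t}{\alpha}\big(\pi_{\ell_t}-\bar\pi_{\ell_t}\big).$$
After step $J$ it follows $\pi_f$. The rule changes $O(r^2)$ times per episode. Averaging $\sigma_t$ over its flag gives $\pi_{\ell_t}$, and yet $\pi_{\ell_t}$ is never used after step $t$.

Let $F$ be the cost paid after step $J$. If $I$ is the hitting time of $\pi_f$, the Markov property gives $\mathbb E[I(I+1)/2]\le T\,\mathbb E[I]$. Hence
$$F=0\text{ if }s_{J+1}=g,\qquad \mathbb E[F\mid s_{J+1}]\le T,\qquad\mathbb E[F^2\mid s_{J+1}]\le2T^2.\tag{1}$$

**Records.** From each episode we keep one *record*, for a level $\ell\in\mathcal L$ and a *target* family of policies $\mu$. Draw $t$ uniformly from $[H]$. If $\ell_t=\ell$, accept with probability $w_t/2$, where
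$$w_t=\prod_{t'\le t}\frac{\mu_{\ell_{t'}}(a_{t'}|s_{t'})}{\sigma_{t'}(a_{t'}|s_{t'})}.$$
On acceptance, draw $a'\sim\mu_\ell(\cdot|s_t)$ and set $x=\psi_{s_t}(a_t,a')$. In all other cases set $x=0$. The record is $(Z,v)=(xx^\top,2yx)$, for a label $y$ specified later.

Lemma 10 shows that $w_t\le2$. Accepted trajectories therefore look as if $\mu$ had been played up to step $t$. In particular, for every bounded $f$ with $f(0)=0$,
$$\mathbb E f(x)=\frac1{2H}\sum_{t\le H}\mathbb E_\mu\big[\mathbb 1\{\ell_t=\ell\}\,f(\psi_{s_t}(a_t,a'))\big].\tag{2}$$

**Algorithm 1 (template).** Group the episodes into *rounds* of $3L$ episodes, and the rounds into *blocks* of $m=rn$ rounds, for a parameter $n$. Let $\bar\pi^0=\bar\pi^1$ be uniform. For blocks $j=0,1,\dots$, write $\bar\pi=\bar\pi^j$ and $\mu=\bar\pi^{j-1}$, and do the following.

1. Compute a bonus from the pilot records of block $j$.
2. In round $i=1,\dots,m$, compute $\pi^i$ and run $\sigma(\bar\pi,\pi^i)$ in all $3L$ episodes. Match these episodes uniformly at random with the tasks in $\mathcal L\times\{\text{label},\text{pilot},\text{padding}\}$.
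   - A label task takes a record with target $\mu$. It belongs to block $j$.
   - A pilot or padding task takes a record with target $\bar\pi$ and $y=0$. It belongs to block $j+1$.
3. Compute $\bar\pi^{j+1}$.

Block $0$ uses $\pi^i=\bar\pi$ and only collects pilot and padding records. All records that belong to one block have the same target.

## 4 Algorithm and Results for Bandit Feedback

**Algorithm.** Set $G=H$. For a block $j\ge1$ and a level $\ell\in\mathcal L$, we complete the template as follows.

- **Uncertainty and bonus.** Split the pilot records into $r$ groups of size $n$, and let $\Lambda^{(1)},\dots,\Lambda^{(r)}$ be the sums of their matrices. Define
$$u_\ell(\psi)=\max_{q\le r}\lambda_{\Lambda^{(q)}}(\psi),\quad u_\ell(s,a)=\sum_{a'}\mu_\ell(a'|s)\,u_\ell(\psi_s(a,a')),\quad u_\ell(s)=\sum_a\mu_\ell(a|s)\,u_\ell(s,a).$$
The bonus is $b_\ell(s)=28G\,u_\ell(s)$. The pair $(s,\ell)$ is *known* if $b_\ell(s)\le G/H$. At irregular levels only $g$ is known, and its bonus is $0$.

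- **Label.** For $t\le J+1$, let $\tau$ be the first step in $[t,J]$ whose state and level form an unknown pair, or $J+1$ if there is none. The *optimistic return* is
$$Y_t=\sum_{t'=t}^{\tau-1}\big(c_k(s_{t'},a_{t'})-b_{\ell_{t'}}(s_{t'})\big)-(J+1-\tau)+\mathbb 1\{\tau=J+1\}F.$$
A label record taken at step $t$ uses $y=c_k(s_t,a_t)+Y_{t+1}$.

- **Cumulative advantage estimator.** For $i\in[m+1]$, take the $N=m+i-1$ records that consist of the padding and the first $i-1$ label records. Set $\hat\Theta_i=N(\sum Z)^+\sum v$. With $M=2Gm$, define
$$\hat X_i(s,a)=\sum_{a'}\mu_\ell(a'|s)\,\operatorname{clip}_{[-2M,2M]}\big(\psi_s(a,a')^\top\hat\Theta_i\big).$$

- **Policy update.** If $(s,\ell)$ is known, set
$$\pi^i_\ell(a|s)\propto\bar\pi_\ell(a|s)\,e^{-\eta\hat X_i(s,a)},\qquad\bar\pi^{j+1}_\ell(a|s)\propto\bar\pi_\ell(a|s)\,e^{-\eta(\hat X_{m+1}(s,a)-3Mu_\ell(s,a))}.$$
Otherwise both equal $\bar\pi_\ell(a|s)$.

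- **Parameter tuning.** Set $n=\big\lceil\sqrt{TdK/(T_\star\ln A)}\big\rceil$ and $\eta=\kappa/M$, where $\kappa=1/(200Tr^2)$.

Policies are evaluated only at visited states, by replaying the stored block updates there. Each action takes $\mathrm{poly}(d,A,K)$ arithmetic operations, independently of $T$ and $|\mathcal S|$. The following two theorems are proved in Appendix B.

**Theorem 4.** Under Assumption 1 and bandit feedback, this algorithm satisfies
$$\mathbb E[R_K]=O\Big(\sqrt{T_{\max}^5T_\star\,dK\ln A}\;\ln^6K\Big).$$

**Theorem 5.** Let $2\le A\le2^d$, $T_{\max}\ge3$ and $K\ge d\log_2A$. Every learner has expected regret $\Omega(T_{\max}\sqrt{dK\ln A})$ on some instance that satisfies Assumption 1. The instance has a fixed, known cost function, and it is a linear SSP of dimension at most $d+3$.

A linear MDP with horizon $H_0$ and step-dependent parameters is an SSP of dimension $dH_0$ in which every policy has hitting time at most $H_0$. A contextual bandit has one step that draws the context and one step that acts. Theorem 4 therefore gives the following.

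**Corollary 6.** Finite-horizon adversarial linear MDPs with bandit feedback and unknown transitions admit a polynomial-time algorithm with expected regret $\tilde O(\sqrt{H_0^7\,dK\ln A})$. For adversarial linear contextual bandits with i.i.d. contexts from an unknown distribution, the bound is $\tilde O(\sqrt{dK\ln A})$.

**Analysis highlights.** Ignore hitting times and logarithms. A block has about $\sqrt{dK}$ episodes, so freezing the policy during a block would cost too much. The proof handles the changing policy in three steps.

First, rejection sampling hides the current policies of earlier levels, and the countdown hides the level's own current policy. Once we condition on the later levels, a level faces a fixed sequence of linear losses with i.i.d. features. The estimate $\hat\Theta_i$ is then unbiased for the sum of their parameters in every sampled direction. The padding keeps its variance small early in the block.

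Second, the increments of $\hat\Theta_i$ are not conditionally unbiased, so the usual bandit analysis does not apply. We instead compare $\pi^i$ with an ideal learner that starts from the same anchor and sees the true losses. The linear term in their difference vanishes in expectation, up to clipping. What remains is of order $u_\ell(s)$ rather than $\sqrt{u_\ell(s)}$, and the bonus pays for it.

Third, the learner's own average uncertainty is about $d/n$, whatever its state distribution. The regret is thus about $n\ln A+dK/n$.

## 5 Algorithm and Results for End-to-End Feedback

The label in Section 4 discards the costs paid before step $t$ and from step $\tau$ on. End-to-end feedback does not allow this. The earlier costs are harmless, because they cancel in action differences. We offset the later costs with a larger reward at unknown pairs.

**Algorithm.** Set $G=H^2$. Let $C_{k,t}$ be the cost paid from step $t$ on, and replace the optimistic return by
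$$Y_t=C_{k,t}-\sum_{t'=t}^{\tau-1}b_{\ell_{t'}}(s_{t'})-H(J+1-\tau).$$
Use the label $y=C_k-C_{k,t+1}+Y_{t+1}$. The unobserved term $C_{k,t+1}$ cancels, so $y$ can be computed from $C_k$ and the trajectory. Everything else is unchanged.

**Theorem 7.** Under Assumption 1 and end-to-end feedback, this algorithm satisfies
$$\mathbb E[R_K]=O\Big(\sqrt{T_{\max}^7T_\star\,dK\ln A}\;\ln^7K\Big).$$

The proof is in Appendix C.

## 6 Conclusion

Near-stationary policy optimization attains the optimal dependence on $d$, $K$ and $\ln A$ in adversarial SSP, and it needs a model only of what the actions change. Three questions remain:

- What is the right dependence on the hitting times?
- Can the same rate be obtained against adaptive adversaries?
- Is the fast policy needed under Assumption 1 alone?

## Appendix A. Preliminary for Appendix

**Lemma 8.** Let $(Z_i,v_i)_{i\le N}$ be independent discrete random pairs, where the $Z_i$ are identically distributed positive semidefinite matrices. Suppose that, for fixed vectors $\theta_i$,
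$$\mathbb E[v_i\mid Z_i]=Z_i\theta_i,\qquad\mathbb E[v_iv_i^\top\mid Z_i]\preceq B^2Z_i.$$
Put $\Lambda=\sum_iZ_i$ and $\hat\Theta=N\Lambda^+\sum_iv_i$. Condition on the multiset $\{Z_1,\dots,Z_N\}$, and let $\psi$ lie in the range of $\Lambda$. Then $\psi^\top\hat\Theta$ has mean $\psi^\top\sum_i\theta_i$ and variance at most $3N^2B^2\operatorname{lev}_\Lambda(\psi)$.

*Proof.* List the multiset as $z_1,\dots,z_N$. We may write $Z_i=z_{\varsigma(i)}$ for a uniform permutation $\varsigma$. Put $w=\Lambda^+\psi$, $U=w^\top\Lambda w=\operatorname{lev}_\Lambda(\psi)$, and $e_{il}=w^\top z_l\theta_i$.

Given $\varsigma$, the sum $\sum_iw^\top v_i$ has mean $\sum_ie_{i\varsigma(i)}$ and variance at most $B^2U$. Averaging this mean over $\varsigma$ gives
$$\frac1N\sum_{i,l}e_{il}=\frac1Nw^\top\Lambda\sum_i\theta_i=\frac1N\psi^\top\sum_i\theta_i.$$

For $N\ge2$, the variance of $\sum_ie_{i\varsigma(i)}$ equals $\frac1{N-1}\sum_{i,l}\tilde e_{il}^2$, where $\tilde e$ is $e$ with its rows and columns centered (Hoeffding, 1951). Centering is an orthogonal projection, and $e_{il}^2\le B^2w^\top z_lw$ by Jensen's inequality. This variance is therefore at most $\frac N{N-1}B^2U\le2B^2U$. For $N=1$ it is zero. The law of total variance completes the proof. ∎

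**Lemma 9.** Let $\Lambda^{(1)},\dots,\Lambda^{(2r)}$ be independent, each a sum of $n$ independent copies of $xx^\top$. Put
$$u(\psi)=\max_{q\le r}\lambda_{\Lambda^{(q)}}(\psi),\qquad\Lambda'=\sum_{q>r}\Lambda^{(q)},\qquad\varepsilon(\psi)=\mathbb E\lambda_{\Lambda'}(\psi).$$
Then:

(i) $\mathbb E(\varepsilon(\psi)-u(\psi))_+\le2^{-r}$ for every fixed $\psi$.

(ii) $\mathbb Eu(x)\le2rd/n$ for an independent copy of $x$.

*Proof.* (i) By Jensen's inequality, the expectation is at most $\Pr(\lambda_{\Lambda'}(\psi)>u(\psi))$. This event implies $\lambda_{\Lambda^{(r+q)}}(\psi)>\lambda_{\Lambda^{(q)}}(\psi)$ for every $q\le r$. These $r$ events are independent, and each has probability at most $1/2$.

(ii) Write $\Lambda=\Lambda^{(1)}$ and $U=\operatorname{lev}_\Lambda(x)$. Then $\operatorname{lev}_{\Lambda+xx^\top}(x)=U/(1+U)\ge\lambda_\Lambda(x)/2$, where the ratio is $1$ if $U=\infty$. The leverages of all $n+1$ vectors with respect to $\Lambda+xx^\top$ sum to its rank. By symmetry, $\mathbb E\lambda_\Lambda(x)\le2d/(n+1)$. Bound the maximum over the $r$ groups by the sum. ∎

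## Appendix B. Omitted Details for Section 4

### B.1 The Distribution of the Records

**Lemma 10.** Every $\sigma_t(\cdot|s)$ is a positive probability distribution. If $t\le H$ and $\ell_t\in\mathcal L$, then $1/2\le w_t\le2$ for both targets $\mu$ and $\bar\pi$.

*Proof.* Reweighting a distribution by $e^{-\eta X}$ changes each log-probability by at most $\eta(\max X-\min X)$. Therefore
$$|\ln(\pi^i_\ell/\bar\pi_\ell)|\le4\kappa,\qquad|\ln(\bar\pi_\ell/\mu_\ell)|\le7\kappa.\tag{3}$$
At a flagged step, $|\sigma_t/\bar\pi_{\ell_t}-1|\le5\kappa/\alpha\le10T\kappa\le1/20$. Thus $\sigma_t$ is positive and sums to one, and $|\ln(\sigma_t/\bar\pi_{\ell_t})|\le20T\kappa$.

By Lemma 3(b), each level has at most one flagged step. Irregular levels contribute a factor of one to $w_t$. Hence
$$|\ln w_t|\le7\kappa H+20T\kappa L\le96Tr^2\kappa<\ln2.\qquad∎$$

Fix an episode $k$ in a block $j\ge1$, together with the policies and bonuses of its round. By Lemma 3(b), the process $(s_t,\ell_t,f_t)$ is a time-homogeneous Markov chain. For levels in the first $r$ layers, define
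$$W_{k,\ell}(s')=\mathbb E[Y_{t+1}\mid\ell_t=\ell,\ s_{t+1}=s'],\qquad Q_{k,\ell}(s,a)=c_k(s,a)+P_{s,a}W_{k,\ell}.$$
The expectation refers to the chain started from the stated level and state, so it is defined for every $s'$.

**Lemma 11.** For $\ell\in\mathcal L$, the function $Q_{k,\ell}$ is action-linear and $|Q_{k,\ell}|\le G$. Given the trajectory and schedule up to $(s_t,a_t)$, with $t\le H$ and $\ell_t=\ell$, the label has mean $Q_{k,\ell}(s_t,a_t)$ and second moment at most $G^2$.

*Proof.* Known pairs have bonus at most $1$, so $|y|$ and $|Y_{t+1}|$ are at most $(J-t+1)+F$. By Lemma 3(c) and (1), the conditional $L_2$ norm of this bound is at most $6Tr+\sqrt2T\le G$. In particular $W_{k,\ell}$ is bounded. It vanishes at $g$, so Assumption 1 applies. The formula for the mean is the Markov property. ∎

Let $\mathcal F_j$ be generated by all task assignments and by the records that belong to blocks before $j$. It determines $\bar\pi$ and $\mu$. Let $\mathcal G_{j,\ell}$ also contain all pilot records of block $j$, and its padding and label records at levels $\succ\ell$. Let $Q_i$ denote $Q_{k,\ell}$ for the episode $k$ that has task $(\ell,\text{label})$ in round $i$. Let $\theta_i$ be a parameter of $Q_i$, chosen by a fixed rule.

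**Lemma 12.** Fix $j\ge1$ and $\ell\in\mathcal L$, and let $x$ have the law (2).

(i) Given $\mathcal F_j$, the pilot matrices at level $\ell$ are independent copies of $xx^\top$.

(ii) The functions $Q_1,\dots,Q_m$ are $\mathcal G_{j,\ell}$-measurable. Given $\mathcal G_{j,\ell}$, the $2m$ padding and label records at level $\ell$ are independent, and each of their matrices has the law of $xx^\top$.

(iii) Under the same conditioning, the $i$-th label record satisfies $\mathbb E[v\mid Z]=Z\theta_i$ and $\mathbb E[vv^\top\mid Z]\preceq4G^2Z$.

*Proof.* Fix the task assignments. The joint law of all records is the product of their conditional laws in chronological order. We list what each factor depends on.

- By (2), the factor of a pilot or padding record of block $j$ depends only on $\mu$.
- The accepted prefix of a label record is generated by $\mu$. By Lemma 3(b), its continuation uses only anchors and the policies $\pi^i_{\ell'}$ with $\ell'\succ\ell$. Its label also uses the fixed cost $c_k$ and the bonuses. All of these are $\mathcal G_{j,\ell}$-measurable, and they determine $Q_i$.

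Now reorder the records by the block to which they belong. Within a block, put the pilots first, and then the other records level by level in decreasing $\succ$-order. Each factor still depends only on earlier records. Summing out records from the end shows that these factors are also the conditional laws in the new order. No padding or label factor at level $\ell$ involves another padding or label record of that level and block. This proves (i) and (ii).

For (iii), condition on acceptance and on the prefix up to $s_t$. Then $a_t$ and $a'$ are i.i.d. Swapping them preserves $Z$ and negates $x$. So, given also the unordered pair $\{a_t,a'\}$, the mean of $v=2yx$ is
$$x\big(Q_i(s_t,a_t)-Q_i(s_t,a')\big)=Z\theta_i.\tag{4}$$
The second claim follows from $vv^\top=4y^2Z$ and Lemma 11. Both claims are trivial without acceptance. ∎

### B.2 Regret at a Single State

Let $\mathcal K$ be the set of episodes in complete blocks $j\ge1$. For $k\in\mathcal K$ in round $i$, define
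$$\Gamma_k(s,\ell)=\mathbb 1\{(s,\ell)\text{ known}\}\Big(\big\langle\pi^i_\ell(\cdot|s)-\pi^\star(\cdot|s),\,Q_{k,\ell}(s,\cdot)\big\rangle-b_\ell(s)\Big).$$

**Lemma 13.** For every $s\in\mathcal S$ and $\ell\in\mathcal L$,
$$\mathbb E\sum_{k\in\mathcal K}\Gamma_k(s,\ell)\le\frac{3L\ln A}\eta+\frac{KG}m+20G.$$

*Proof.* Fix a block $j$ and an action $a^\star$. In Steps 1–4, condition on $\mathcal G_{j,\ell}$ and suppose that $(s,\ell)$ is known. We drop $s$ and $\ell$ from the notation. Take $\varepsilon(\psi)$ from Lemma 9. Form $\varepsilon(a)$ and $\varepsilon$ from it by the same averages that give $u(a)=u_\ell(s,a)$ and $u=u_\ell(s)$.

*Step 1: estimation error.* Fix $\psi=\psi_s(a,a')$. Put $\Delta=\psi^\top\sum_{l<i}\theta_l$ and $z=\psi^\top\hat\Theta_i$, so that $|\Delta|\le M$. Apply Lemma 8 with $B=2G$, $N\le2m$, and parameter $0$ for the padding. Given the multiset of matrices, with sum $\Lambda$, the variable $z$ has mean $\Delta$ and variance at most $12M^2\operatorname{lev}_\Lambda(\psi)$ whenever this leverage is finite.

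Clipping to $[-2M,2M]$ satisfies
$$|\operatorname{clip}z-z|\le(|z-\Delta|-M)_+\le\frac{(z-\Delta)^2}{4M},\qquad|\operatorname{clip}z-\Delta|\le\min\{3M,|z-\Delta|\}.$$
So the clipped estimate has absolute bias at most $3M\lambda_\Lambda(\psi)$ and mean squared error at most $12M^2\lambda_\Lambda(\psi)$. This includes the case of infinite leverage. Since $\Lambda$ contains the padding, $\mathbb E\lambda_\Lambda(\psi)\le\varepsilon(\psi)$.

Put $X_i(a)=\sum_{l<i}(Q_l(a)-\langle\mu,Q_l\rangle)$ and $\xi_i=\hat X_i-X_i$. Averaging over $a'$ gives
$$|\xi_i(a)|\le3M,\qquad|\mathbb E\xi_i(a)|\le3M\varepsilon(a),\qquad\mathbb E\xi_i(a)^2\le12M^2\varepsilon(a).\tag{5}$$

*Step 2: the ideal learner.* Let $p_i\propto\bar\pi e^{-\eta X_i}$, which is deterministic under our conditioning. Since $p_{i+1}\propto p_ie^{-\eta Q_i}$, Hoeffding's lemma gives
$$\sum_{i=1}^m\big(\langle p_i,Q_i\rangle-Q_i(a^\star)\big)\le\frac1\eta\ln\frac{p_{m+1}(a^\star)}{\bar\pi(a^\star)}+\frac{\eta mG^2}2.\tag{6}$$
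The last term is at most $G$.

*Step 3: the actual learner.* For $\beta\in[0,\eta]$, let $p^\beta\propto p_ie^{-\beta\xi_i}$ and $\chi(\beta)=\langle p^\beta,Q_i\rangle$. Then $p^0=p_i$ and $p^\eta=\pi^i$. Each $p^\beta$ is proportional to $\bar\pi e^{-\eta X}$ for some $|X|\le2M$, so (3) gives $p^\beta\le e^{11\kappa}\mu\le2\mu$. Differentiating,
$$\chi'(0)=-\sum_ap_i(a)\big(Q_i(a)-\chi(0)\big)\xi_i(a),$$
$$\chi''(\beta)=\sum_ap^\beta(a)\big(Q_i(a)-\chi(\beta)\big)\big(\xi_i(a)-\langle p^\beta,\xi_i\rangle\big)^2\le4G\sum_a\mu(a)\xi_i(a)^2.$$
The coefficients of $\xi_i$ in $\chi'(0)$ are deterministic. Taylor's theorem and (5) therefore give
$$\mathbb E\sum_{i=1}^m\langle\pi^i-p_i,Q_i\rangle\le mG\varepsilon\,(12\kappa+24\kappa^2)\le\frac{M\varepsilon}2.\tag{7}$$

*Step 4: the next anchor.* We have $\bar\pi^{j+1}\propto p_{m+1}e^{-\eta\zeta}$, where $\zeta(a)=\xi_{m+1}(a)-3Mu(a)$. Here $|\eta\zeta|\le6\kappa\le1$, and $\mathbb E\zeta(a)^2\le24M^2\varepsilon(a)+18M^2u(a)$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$, together with (5), yields
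$$\begin{aligned}\frac1\eta\,\mathbb E\ln\frac{p_{m+1}(a^\star)}{\bar\pi^{j+1}(a^\star)}&\le\mathbb E\zeta(a^\star)+\sum_ap_{m+1}(a)\,\mathbb E\big[-\zeta(a)+\eta\zeta(a)^2\big]\\&\le3M\big(\varepsilon(a^\star)-u(a^\star)\big)+2(3+24\kappa)M(\varepsilon+u).\end{aligned}\tag{8}$$

*Step 5: summation.* Add (6), (7) and (8), and subtract $mb_\ell(s)=14Mu$. This gives
$$\mathbb E\sum_{i=1}^m\big(\langle\pi^i,Q_i\rangle-Q_i(a^\star)-b_\ell(s)\big)\le\frac1\eta\mathbb E\ln\frac{\bar\pi^{j+1}(a^\star)}{\bar\pi^j(a^\star)}+G+7M(\varepsilon-u)_++3M\big(\varepsilon(a^\star)-u(a^\star)\big)_+.$$
If $(s,\ell)$ is unknown, the anchor does not change, and the same bound holds with left side $0$.

Now remove the conditioning. Lemmas 9(i) and 12(i) bound the expectation of the last two terms by $10M/K=20Gm/K$. Over the blocks, the logarithms telescope to at most $\ln A$. Average over $a^\star\sim\pi^\star(\cdot|s)$.

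This bounds the sum of $\Gamma_k(s,\ell)$ over the episodes with task $(\ell,\text{label})$. The policies and bonuses of a round are independent of that round's task assignment. The expected sum over all episodes is therefore $3L$ times as large. There are at most $K/(3Lm)$ complete blocks, which gives the claim. ∎

### B.3 Proof of Theorem 4

Run $\pi^\star$ alongside an independent schedule. For $s\in\mathcal S$, let $q^\star(s,\ell)$ be the expected number of visits to $(s,\ell)$. These weights are deterministic and sum to at most $T_\star$. Write $\mathbb E_k$ for expectation over episode $k$, given the policies and bonuses of its round.

**Lemma 14.** For $k\in\mathcal K$,
$$\mathbb E_k[C_k]-V^{\pi^\star}_k\le\sum_{s\in\mathcal S,\,\ell\in\mathcal L}q^\star(s,\ell)\Gamma_k(s,\ell)+3H\sum_{\ell\in\mathcal L}\sum_{t\le H}\mathbb E_k\big[\mathbb 1\{\ell_t=\ell\}b_\ell(s_t)\big]+\frac{4G}{\sqrt K}.$$

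*Proof.* We first compare $\mathbb E_k[Y_1]$ with $V_k^{\pi^\star}$. Let $U(s,\ell,f)$ be the mean of $Y_t$ when the learner's chain starts from $(s,\ell,f)$.

- At a known pair, $U(s_t,\ell_t,f_t)=\langle\sigma_t(\cdot|s_t),Q_{k,\ell_t}(s_t,\cdot)\rangle-b_{\ell_t}(s_t)$.
- At an unknown pair, $Y_t=-(J-t+1)$, while $Y_{t+1}\ge-(J-t)$ always. So $U(s,\ell,f)\le Q_{k,\ell}(s,a)$ for every $a$.

Along the run of $\pi^\star$, put $\Phi_t=U(s_t,\ell_t,f_t)$ for $t\le J$, and $\Phi_{J+1}=\mathbb E[F\mid s_{J+1}]$. Given the run and schedule up to $(s_t,a_t)$, the mean of $c_k(s_t,a_t)+\Phi_{t+1}$ is $Q_{k,\ell_t}(s_t,a_t)$. We may telescope because $\mathbb E[J^2]<\infty$:
$$\mathbb E_k[Y_1]=\mathbb E_{\pi^\star}\Big[\sum_{t\le J}c_k(s_t,a_t)+\Phi_{J+1}\Big]+\mathbb E_{\pi^\star}\sum_{t\le J}\big(\Phi_t-Q_{k,\ell_t}(s_t,a_t)\big).$$
The first term is at most $V_k^{\pi^\star}+T/K$, by Lemma 3(e) and (1). In the second, steps at $g$ contribute zero and unknown pairs contribute at most zero. Along this run, $f_t$ is independent of $(s_t,a_t,\ell_t)$, so averaging over $f_t$ replaces $\sigma_t$ by $\pi^i_{\ell_t}$. The second term is thus at most $\sum_{s,\ell}q^\star(s,\ell)\Gamma_k(s,\ell)$.

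Next consider the learner's run, with $\tau$ defined from step $1$. We have
$$C_k-Y_1\le\sum_{t<\tau}b_{\ell_t}(s_t)+\mathbb 1\{\tau\le J\}\big(2(J+1-\tau)+F\big).$$
On a good schedule, $\tau\le J$ implies $b_{\ell_\tau}(s_\tau)>1$. After averaging over $F$, the right side is then at most $3H\sum_{t\le J}b_{\ell_t}(s_t)$.

On every schedule it is at most $2J+F$, whose $L_2$ norm is at most $2H$. By the Cauchy–Schwarz inequality and Lemma 3(d), schedules that are not good contribute at most $3H/\sqrt K$. Adding the bounds proves the lemma. ∎

*Proof of Theorem 4.* By Lemma 10 and (2),
$$\sum_{t\le H}\mathbb E_k\big[\mathbb 1\{\ell_t=\ell\}u_\ell(s_t)\big]\le2\sum_{t\le H}\mathbb E_\mu\big[\mathbb 1\{\ell_t=\ell\}u_\ell(s_t)\big]=4H\,\mathbb E_xu_\ell(x).$$
By Lemmas 9(ii) and 12(i), the expectation of the right side over the pilots is at most $8Hrd/n$.

At most $6Lm$ episodes lie outside $\mathcal K$. Each has expected cost at most $\mathbb E[J]+T\le H$. Lemmas 13 and 14 now give
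$$\mathbb E[R_K]\le T_\star\Big(\frac{3L\ln A}\eta+\frac{KG}m+20G\Big)+\frac{672\,GH^2LrdK}n+4G\sqrt K+6LmH.$$
Since $1/\eta=400GTr^3n$, this is
$$O\Big(Gr^5\Big(TT_\star n\ln A+\frac{T^2dK}n\Big)+G\sqrt K\Big).$$
If $TdK\ge T_\star\ln A$, our choice of $n$ yields
$$\mathbb E[R_K]=O\big(Gr^5\sqrt{T^3T_\star dK\ln A}\big).\tag{9}$$
Otherwise $K\le\ln A$, and (9) follows from $\mathbb E[R_K]\le HK$. Substituting $G=8Tr$ proves the theorem. ∎

### B.4 Proof of Theorem 5

We embed the standard hypercube construction for linear bandits (see Dani et al., 2007). Put
$$q=\lfloor\log_2A\rfloor,\qquad N=\lfloor d/q\rfloor,\qquad\Delta=\tfrac18\sqrt{N/K}.$$
Then $q\Delta\le1/4$. Identify the actions with $\{\pm1\}^q$, using duplicates if necessary.

The initial state leads to a uniformly random context $i\in[N]$. From there, action $a$ leads to a trap with probability $\frac12-\Delta\langle o_i,a\rangle$, and to $g$ otherwise. The vectors $o_i\in\{\pm1\}^q$ are hidden, independent and uniform. The trap costs $1$ per step and exits to $g$ with probability $1/(T-2)$. All other costs are zero, and all expected hitting times are at most $T$.

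The features $\phi(i,a)=e_i\otimes a$, with zero features elsewhere, satisfy Assumption 1. Adding indicators for the three kinds of state makes the model linear.

Flipping one coordinate of $o_i$ changes a Bernoulli mean in $[1/4,3/4]$ by $2\Delta$ at each visit to $i$. The KL divergence between the two laws of the history is at most $(K/N)\cdot64\Delta^2/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

So in every episode, each coordinate of the chosen action is wrong with probability at least $1/4$. Each wrong coordinate adds $2(T-2)\Delta$ to the expected cost. Since $Nq\ge d/2$, the average regret is at least
$$\frac{Kq(T-2)\Delta}2\ge\frac{T-2}{16}\sqrt{\frac{dqK}2}.\qquad∎$$

## Appendix C. Omitted Details for Section 5

*Proof of Theorem 7.* We check Lemmas 11, 12 and 14 for the new return. Lemma 13 and the derivation of (9) then apply unchanged, with $G=H^2$.

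*Lemmas 11 and 12.* Known pairs now have bonus at most $H$. For $t\le H$ and $\ell_t\in\mathcal L$,
$$|y|\le H+(J-t+1+F)+H(J-t).$$
The conditional $L_2$ norm of the right side is at most $2H+\frac34H^2\le G$, since $H\ge8$. The same estimate bounds $Q_{k,\ell}$ and $W_{k,\ell}$.

The mean of the label is now $Q_{k,\ell}(s_t,a_t)$ plus the cost paid before step $t$. That cost is unchanged when $a_t$ and $a'$ are swapped, so it cancels in (4). It is a function of the accepted prefix, so the dependencies listed in Lemma 12 also stay the same.

*First half of Lemma 14.* We have $Y_{t+1}\ge-H(J-t)$ always. At an unknown pair, $Y_t=C_{k,t}-H(J-t+1)$. By the proof of Lemma 3(c), the learner's expected remaining cost from level $\ell_t$ is at most $(\rho_t+2r)T$. Hence, at an unknown pair,
$$\Phi_t-Q_{k,\ell_t}(s_t,a_t)\le(\rho_t+2r)T-H\le T(\rho_t-6r)_+.$$
By Lemma 3(a), these steps contribute at most $\mathbb E[J]\cdot T\,2^{-6r}\le G/K$ in total. Known pairs are treated as before.

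*Second half of Lemma 14.* We now have
$$C_k-Y_1=\sum_{t<\tau}b_{\ell_t}(s_t)+H(J+1-\tau).$$
On a good schedule, $\tau\le J$ implies $b_{\ell_\tau}(s_\tau)>H$, so this is at most $H\sum_{t\le J}b_{\ell_t}(s_t)$. It is always at most $HJ$, so the other schedules contribute at most $G\sqrt{2/K}$. The three error terms $T/K$, $G/K$ and $G\sqrt{2/K}$ sum to at most $4G/\sqrt K$. ∎

## Appendix D. Learning without the Fast Policy

**Corollary 15.** In addition to Assumption 1, suppose that $P_{s,a}(s')=\phi(s,a)^\top\omega(s')$ for all $s\in\mathcal S$ and $s'\in\mathcal S\cup\{g\}$. Suppose also that $\|\phi\|_2\le1$ and $\|\sum_{s'}|\omega(s')|\|_2\le\sqrt d$. Then the bound of Theorem 4 is attainable without $\pi_f$, at an additive cost of $\tilde O(d^3T_{\max}^5)$.

*Proof.* We use Theorem 3.1 of Jin et al. (2020). In a linear MDP with these normalizations and horizon $H_0$, their polynomial-time algorithm LSVI-UCB has regret $\tilde O(\sqrt{d^3H_0^4N})$ over $N$ episodes, with probability at least $7/8$. This regret is measured in policy values, and the initial states may be chosen adversarially.

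Call $2T$ consecutive steps a *segment*, and give reward one if a segment ends at $g$. With one extra feature for $g$, this is a linear MDP of horizon $O(T)$. By Markov's inequality applied to $\pi^\star$, its optimal value is at least $1/2$ from every state. For some $N_0=\tilde O(d^3T^4)$, the regret bound above is at most $N_0/8$. A fresh run of $N_0$ segments therefore has at least $\frac78\cdot\frac38N_0\ge N_0/4$ successes in expectation.

Whenever Algorithm 1 would call $\pi_f$, execute segments until $g$ is reached. Continue the same run of LSVI-UCB across calls, and restart it every $N_0$ segments. Let $N_c$ be the number of calls and $N_r$ the number of runs. For the analysis, complete the last run with fictitious segments. There are then at most $N_c+N_0$ successes, so
$$\mathbb E[N_r]\,N_0/4\le\mathbb E[N_c]+N_0.$$
The calls thus cost at most $8T\,\mathbb E[N_c]+8TN_0$ in expectation.

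The proof of Theorem 4 uses $\pi_f$ only through a nonnegative terminal cost $F$ that satisfies (1) and whose conditional law is determined by $k$ and $s_{J+1}$. Run Algorithm 1 with $8T$ in place of $T$, and with $F=8T\cdot\mathbb 1\{s_{J+1}\ne g\}$ in the labels. Theorem 4 bounds the regret with this terminal cost. The true expected cost is larger by at most $8TN_0=\tilde O(d^3T^5)$. ∎
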